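\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\ORD}{\mathrm{ORDERED}}

\title{Two Transformer Heads Looking for Factors\\ of Words of Linear Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a 2-head 1-layer transformer with an output MLP can check whether its input occurs in a given infinite word, provided that this word has $O(n)$ factors of length $n$. The positional encoding depends on the word and, in general, on the input length. The bound $O(n)$ is optimal: whenever $g(n)/n\to\infty$, there is an infinite word with at most $g(n)$ factors of each large length $n$ for which no number of heads is enough in one layer.
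\end{abstract}

\section{Introduction}

Recently, \citet{order} proved that the language $\ORD=0^*1^*$ requires exactly 2 heads in a 1-layer transformer with an output MLP. Earlier separations by the number of heads \citep{tesfaye,rajaraman} concerned attention-only transformers. In the model with the MLP, \citet{hheads} separate $k$ heads from $k-1$ heads for every $k\ge 2$, using languages defined by counting.

We determine how far the 2-head upper bound for $\ORD$ extends. Ordered strings are the factors (contiguous subwords) of the infinite word $\ldots000111\ldots$, and there are $n+1$ of them of length $n$. By a theorem of \citet{mh}, no unbounded number of factors can grow more slowly. So $\ORD$ is among the first nontrivial members of a large family, the \emph{factor languages}, which consist of all factors of some set of two-sided infinite words. The number of heads that these languages need in the worst case turns out to be as follows.

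\begin{center}
\begin{tabular}{ll}
\toprule
Bound on the number of words of length $n$ (for large $n$) & Heads needed in the worst case\\
\midrule
$n$ & $1$\\
$n+1$, or $Cn$ for any constant $C>1$ & $2$\\
any $g(n)$ with $g(n)/n\to\infty$ & no finite number suffices\\
\bottomrule
\end{tabular}
\end{center}

The first row is easy, and the lower bound in the second row is the result of \citet{order}. Our main results are the upper bound in the second row and the example behind the third row. For instance, 2 heads can check whether the input occurs in the Thue--Morse word, or in any other automatic sequence, since these have $O(n)$ factors of length $n$ \citep{as}. We also get a characterization of individual languages: all subsets of a factor language are computable in one layer if and only if it has $O(n)$ words of length $n$, and in that case 2 heads suffice for each subset.

\medskip

The known transformer for $\ORD$ locates the last 0 and the first 1. A general factor has no such landmarks, and we use the two heads differently. We regard words as vectors, and show that the two softmax denominators allow one to test membership in \emph{any linearly independent set} of words.

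The main technical component is then a lemma in combinatorics on words. It says that in a factor language with $O(n)$ words of length $n$, the words of each length split into a bounded number of linearly independent sets. The closest result we know is due to \citet{obryant}: the $n+1$ factors of length $n$ of a Sturmian word are the vertices of a simplex. A different decomposition of these languages, with respect to concatenation, was found by \citet{cfpz}. Our proof combines a covering argument of a kind common in this area \citep{ferenczi,cfpz}, the pigeonhole argument of Morse and Hedlund, and annihilating polynomials, which \citet{kari} used to study configurations of low complexity.

The example for the third row is an infinite composition of substitutions, a standard way to control the number of factors \citep{bd}. It hides larger and larger instances of set disjointness, to which we apply the VC dimension method of \citet{strassen}.

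We also look at which infinite words actually need the second head. All Sturmian words do, by a reduction from $\ORD$. However, the 1-head lower bound does not extend to all aperiodic uniformly recurrent words: we give one over three letters for which a single head is enough.

\medskip

On the technical side, our model is that of \citet{order}. The dimension and the weights are fixed, while the input embedding is arbitrary and may depend on the input length. Our lower bounds hold in this generality. Our 2-head construction has an additive embedding, and all information about the language, apart from the alphabet and the constant in $O(n)$, sits in the positional encoding. \citet{dooley} use positional encodings in a similar role to compute all symmetric Boolean functions.

The generality has a price. The encoding of \citet{order} is length-independent and consists of small integers, whereas ours is length-dependent and contains numbers with $\mathrm{poly}(n)$ bits. We remove the dependence on the length for languages that do not contain arbitrarily high powers, such as those of the Fibonacci and Thue--Morse words, but without a bound on the numbers involved. We do not know whether it can be removed in all cases.

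\section{Preliminaries}

\paragraph{Basic Notation.}
Throughout, $\Sigma$ is a finite alphabet. For a word $x$ we write $x[i..j]=x_i\ldots x_j$. A word $w$ has \emph{period} $p\ge1$ if $w_i=w_{i+p}$ whenever both letters exist, and $\per(w)$ is its smallest period. We use the theorem of \citet{fw}: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

\paragraph{Factor Languages.}
A nonempty set $L\subseteq\Sigma^*$ is a \emph{factor language} if it is closed under taking factors and for every $w\in L$ there are letters $a,b$ with $awb\in L$. These are the languages of two-sided subshifts. We put $L_n=L\cap\Sigma^n$ and call $p_L(n)=|L_n|$ the \emph{complexity} of $L$. We say that $L$ has \emph{bounded powers} if, for some integer $\kappa$, it contains no word $v^\kappa$ with $v$ nonempty.

An infinite word $u_1u_2\ldots$ is \emph{uniformly recurrent} if each of its factors occurs in every sufficiently long factor. Its factors then form a factor language. A binary infinite word is \emph{Sturmian} if it has $n+1$ factors of each length $n$. For such a word there is an irrational $\theta\in(0,1)$ such that its factors of length $n$ are exactly the words
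\begin{equation}\label{eq_sturm}
\bigl(\lfloor i\theta+t\rfloor-\lfloor (i-1)\theta+t\rfloor\bigr)_{i=1}^n,\qquad t\in[0,1);
\end{equation}
see \citet[Chapter 2]{lothaire}.

\paragraph{Transformers.}
An $H$-head 1-layer transformer $T$ of dimension $d$ has a finite vocabulary $\mathcal V\supseteq\Sigma\cup\{0,1,\bot\}$ and an input embedding $E\colon\mathcal V\times\mathbb N^2\to\R^d$. Given $x\in\Sigma^n$, it sets $\alpha_i=E(x_i,i,n)$. The answer is read at the last position, where head $k=1,\ldots,H$ computes
\begin{equation}\label{eq_head}
\ell^{(k)}_i=\frac{\langle K^{(k)}\alpha_i,Q^{(k)}\alpha_n\rangle}{\sqrt d},
\qquad
h^{(k)}=\frac{\sum_{i=1}^n\exp\{\ell^{(k)}_i\}V^{(k)}\alpha_i}{\sum_{i=1}^n\exp\{\ell^{(k)}_i\}}.
\end{equation}
Let $h$ be the result of applying a matrix $W_O\in\R^{d\times dH}$ to the concatenation of $h^{(1)},\ldots,h^{(H)}$. The output MLP computes
\[
\beta=W_2\ReLU\bigl(W_1(h+\alpha_n)+b_1\bigr)+b_2 .
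\]
Here $K^{(k)},Q^{(k)},V^{(k)},W_1,W_2\in\R^{d\times d}$ and $b_1,b_2\in\R^d$. Finally, a matrix $W\in\R^{|\mathcal V|\times d}$ gives a vector of scores $W\beta$, and $T(x)$ is the token with the highest score, or $\bot$ in case of a tie. We say that $T$ \emph{computes} $L\subseteq\Sigma^*$ if, on nonempty words, $T(x)=1$ for $x\in L$ and $T(x)=0$ for $x\notin L$.

The embedding is \emph{additive} if $E(\sigma,i,n)$ is the sum of a token embedding, depending only on $\sigma$, and a positional encoding, depending only on $(i,n)$. It is \emph{length-independent} if it does not depend on $n$. We will use the following result as a black box.

\begin{theorem}[\citealp{order}]\label{thm_order}
No 1-head 1-layer transformer computes $\ORD=0^*1^*$, whatever its input embedding.
\end{theorem}

\section{Main Results}

\begin{theorem}\label{thm_main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $C\ge2$ be an integer and let $L$ be a factor language with $p_L(n)\le Cn$ for all $n\ge1$. Then every subset of $L$, including $L$ itself, is computed by a 2-head 1-layer transformer of dimension $O(|\Sigma|\,C^2\log C)$ with an additive (length-dependent) embedding.
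\item[(b)] If $L$ is a factor language and $p_L(n)/n$ is unbounded, then some subset of $L$ is not computed by any 1-layer transformer.
\item[(c)] Suppose that $g(n)/n\to\infty$. There is a uniformly recurrent binary word whose set of factors $L$ satisfies $p_L(n)\le g(n)$ for all large $n$ and is not computed by any 1-layer transformer.
\end{enumerate}
\end{theorem}

Part (a) also covers every one-sided infinite word $u$ with $O(n)$ factors of length $n$, recurrent or not. Indeed, for a letter $a$, the two-sided word $\ldots aaau$ has at most $n$ more factors of length $n$ than $u$.

\begin{proof}
Part (a) is proved in Subsection~\ref{sub_two}. It rests on the following lemma, whose proof is in Subsection~\ref{sub_lemma}.

\begin{lemma}\label{lem_split}
Let $\Sigma$ consist of nonzero real numbers, so that $\Sigma^n\subseteq\R^n$. Let $C\ge2$ be an integer and let $L$ be a factor language with $p_L(m)\le Cm$ for all $m\ge1$. Then for every $n\ge 1$, the set $L_n$ can be partitioned into at most $84\,C^2\log_2(32C)$ linearly independent sets.
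\end{lemma}

We turn to the lower bounds. Both use the argument of \citet{strassen}, which we recall in the form that we need. Fix $d$, $H$ and $|\mathcal V|$. Let $\zeta(x)\in\R^{H(d+1)}$ list the numerators and denominators of $h^{(1)},\ldots,h^{(H)}$ in \eqref{eq_head}. On words with a fixed length $n$ and a fixed last letter, the vector $\alpha_n$ is fixed, so
\begin{equation}\label{eq_sum}
\zeta(x)=\zeta_1(x_1)+\cdots+\zeta_n(x_n)
\end{equation}
for some maps $\zeta_i\colon\Sigma\to\R^{H(d+1)}$. Let $\omega$ list the entries of $\alpha_n,W_O,W_1,W_2,b_1,b_2,W$. Distinguish cases according to which ReLUs are active, and clear the positive denominators. This expresses the condition $T(x)=1$ as $\Psi(\zeta(x),\omega)$, where $\Psi$ is a Boolean combination of polynomial inequalities that depends only on $d,H,|\mathcal V|$.

\begin{claim}\label{claim_vc}
There is a constant $c=c(d,H,|\mathcal V|)$ with the following property. Let $P\ge1$ and let $f_1,\ldots,f_M\colon\R^P\to\R^{H(d+1)}$ be affine maps. If the vector $\bigl(\Psi(f_i(t),\omega)\bigr)_{i=1}^M$ takes all $2^M$ values as $t$ and $\omega$ vary, then $M\le cP$.
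\end{claim}

\begin{proof}
By the theorem of \citet{warren}, in the version of \citet{gj}, any $m\ge P'$ real polynomials of degree at most $D$ in $P'$ variables have at most $(8eDm/P')^{P'}$ sign patterns in $\{-,0,+\}^m$. Suppose that $\Psi$ involves $s$ polynomials of degree at most $D$, and put $P'=P+\dim\omega$. Then either $sM<P'$ or $2^{M/P'}\le 8eDs\cdot M/P'$. In both cases $M/P'$ is bounded in terms of $s$ and $D$.
\end{proof}

For (b), fix $d,H,|\mathcal V|$. For each $n$, some $M\ge p_L(n)/|\Sigma|$ words of $L_n$ have the same last letter. By \eqref{eq_sum}, for each of these words $\zeta(x)$ is a linear function of the $P=n|\Sigma|H(d+1)$ entries of the vectors $\zeta_i(\sigma)$. For infinitely many $n$ we have $M>cP$. For such $n$, Claim~\ref{claim_vc} gives a subset of $L_n$ that is not the set of accepted words of length $n$ of any transformer with these $d,H,|\mathcal V|$. Choose a different $n$ for each triple $(d,H,|\mathcal V|)$, and take the union of the resulting subsets.

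\medskip

For (c), let $k\ge1$ and let $w^1,\ldots,w^s$ be all binary words of length $3k$ that do not contain $11$. Define a substitution by
\[
\sigma_k(a)=0^{3k+3}\;1\;0w^10\;1\;0w^20\;1\;\cdots\;1\;0w^s0\;1\;0a0\;1,\qquad a\in\{0,1\}.
\]
The blocks $\sigma_k(0)$ and $\sigma_k(1)$ are distinct and have the same length, which we call $r_k$. For every infinite binary word $v$ the following hold.
\begin{enumerate}
\item[(i)] A word of length $3k$ is a factor of $\sigma_k(v)$ if and only if it does not contain $11$.
\item[(ii)] The word $\sigma_k(w)$ is a factor of $\sigma_k(v)$ if and only if $w$ is a factor of $v$. This is because $0^{3k+3}$ occurs in $\sigma_k(v)$ only at the beginnings of blocks.
\end{enumerate}
Put $N_0=1$. Given $N_j$, let $k_{j+1}$ be the largest $k\le j+1$ with $4r_k\le\inf_{n\ge N_j}g(n)/n$, or $1$ if there is no such $k$, and put $N_{j+1}=r_{k_{j+1}}N_j$. Since $N_j\to\infty$, such a $k$ exists for all large $j$, and $k_j\to\infty$.

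Let $\varphi_j=\sigma_{k_1}\circ\cdots\circ\sigma_{k_j}$, which maps letters to words of length $N_j$. Every block starts with $0$, so the infinite words
\[
u^{(j)}=\lim_{i\to\infty}\sigma_{k_{j+1}}\circ\cdots\circ\sigma_{k_i}(0),\qquad j\ge0,
\]
are well defined, and $u^{(j)}=\sigma_{k_{j+1}}(u^{(j+1)})$. Our word is $u=u^{(0)}$, and $L$ is its set of factors.

For every $j$, the word $u$ is a concatenation of copies of $\varphi_{j+1}(0)$ and $\varphi_{j+1}(1)$. Both contain the prefix $\varphi_j(0)$ of $u$, so $u$ is uniformly recurrent. If $N_j\le n\le N_{j+1}$, then a factor of length $n$ is determined by two consecutive copies and a starting position in the first one. Hence
\[
p_L(n)\le4N_{j+1}\le 4r_{k_{j+1}}n,
\]
which is at most $g(n)$ when $j$ is large.

Now suppose that a transformer computes $L$. Take any $j$, put $k=k_{j+1}$, and for $y,z\in\{0,1\}^k$ consider
\[
x(y,z)=\varphi_j(y_1z_10\;y_2z_20\;\cdots\;y_kz_k0).
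\]
By (ii), applied $j$ times, and then by (i), we have $x(y,z)\in L$ if and only if there is no $i$ with $y_i=z_i=1$. All these words have the same length and the same last letter, and no position depends on both $y$ and $z$. So \eqref{eq_sum} gives $\zeta(x(y,z))=Y(y)+Z(z)$ for some maps $Y,Z$. Let $y^i$ be the $i$-th unit vector and let $f_i(t)=Y(y^i)+t$ for $t\in\R^{H(d+1)}$. Then $\Psi(f_i(Z(z)),\omega)$ holds if and only if $z_i=0$. Claim~\ref{claim_vc} yields $k\le cH(d+1)$, which contradicts $k_j\to\infty$.
\end{proof}

The next two theorems complement part (a). They are proved in Subsections~\ref{sub_length} and~\ref{sub_one}.

\begin{theorem}\label{thm_length}
Every factor language with complexity $O(n)$ and bounded powers is computed by a 2-head 1-layer transformer with an additive length-independent embedding.
\end{theorem}

Both assumptions hold for the factors of every aperiodic fixed point of a primitive substitution \citep{dhs}, for example the Fibonacci and Thue--Morse words.

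\begin{theorem}\label{thm_one}
For 1-head 1-layer transformers with arbitrary input embeddings, the following hold.
\begin{enumerate}
\item[(a)] They compute every factor language $L$ such that $p_L(n)\le n$ for some $n$.
\item[(b)] They compute the set of factors of the word $u_1u_2\ldots$, where $u_i\in\{0,1,2\}$ is the exponent of $2$ in $i$, reduced modulo $3$. This word is uniformly recurrent and not eventually periodic.
\item[(c)] They do not compute the set of factors of any Sturmian word.
\end{enumerate}
\end{theorem}

\subsection{Construction with 2 Heads}\label{sub_two}

Encode the input letters by distinct primes, so that a word of length $n$ is a positive integer vector. Two different words are then proportional only if each of them repeats a single letter. We write $\|x\|$ for the sum of the coordinates of $x$. Given positive weights $\mu_i$ and $\nu_i$, put
\[
D_1(x)=\sum_{i=1}^n\mu_ix_i,\qquad D_2(x)=\sum_{i=1}^n\nu_ix_i,\qquad \rho(x)=\frac{D_2(x)}{D_1(x)}.
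\]
The forms $D_1$ and $D_2$ will be the denominators of the two heads. The transformer runs $J$ tests in parallel, in what we call \emph{channels}.

\begin{lemma}\label{lem_template}
Fix maps $e_1,\ldots,e_J\colon\Sigma\to\R$. Suppose that for each $n$ we are given positive weights $\mu_i,\nu_i$ for $i\le n$, linear forms $A_j,B_j$ on $\R^n$ and tolerances $\eta_j\ge0$ for $j\le J$, and a threshold $\gamma>0$. Put
\[
z_j(x)=e_j(x_n)+\frac{A_j(x)}{D_1(x)}+\frac{B_j(x)}{D_2(x)},\qquad
G(x)=\sum_{j=1}^J\max\{0,\eta_j-|z_j(x)|\}.
\]
Then a 2-head 1-layer transformer of dimension $4J+5$ with an additive embedding outputs $1$ when $G(x)>\gamma$ and $0$ when $G(x)<\gamma$. If $\mu_i$, $\nu_i$ and the coefficients of $x_i$ in $A_j,B_j$ do not depend on $n$, the embedding is length-independent.
\end{lemma}

\begin{proof}
The token embedding uses $J+1$ coordinates, for $\ln x_i$ and $e_1(x_i),\ldots,e_J(x_i)$. The positional encoding uses the other $3J+4$. At position $i$ it holds the numbers $1$, $\ln\mu_i$, $\ln\nu_i$, the coefficients of $x_i$ in all $A_j$ and $B_j$, and the tolerances and the threshold for input length $i$.

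Both queries read the constant $1$, and the keys are chosen so that
\[
\ell_i^{(1)}=\ln\mu_i+\ln x_i,\qquad \ell_i^{(2)}=\ln\nu_i+\ln x_i .
\]
The values of the first head are the coefficients of the forms $A_j$, so it returns the numbers $A_j(x)/D_1(x)$. In the same way, the second head returns $B_j(x)/D_2(x)$. The matrix $W_O$ adds both to the coordinate that holds $e_j$. Thus $h+\alpha_n$ contains all $z_j(x)$, all $\eta_j$, and $\gamma$. For $\eta\ge0$ we have
\[
\max\{0,\eta-|z|\}=\ReLU(z+\eta)-2\ReLU(z)+\ReLU(z-\eta).
\]
So with $3J+1$ hidden units we can give the score $G(x)$ to the token $1$, the score $\gamma$ to the token $0$, and the score $0$ to all other tokens.
\end{proof}

Call the weights \emph{separating} at length $n$ if $\rho(x)=\rho(y)$ for $x,y\in\Sigma^n$ implies that $x$ and $y$ are proportional. One separating choice is
\begin{equation}\label{eq_weights}
\mu_i=1,\qquad\nu_i=\tau^i,\qquad\text{where }\tau=n\,(\max\Sigma)^2 .
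\end{equation}
Indeed, $\rho(x)=\rho(y)$ then means $\sum_i\tau^i(x_i\|y\|-y_i\|x\|)=0$. The coefficients are integers of absolute value less than $\tau$. The first nonzero one would have to be divisible by $\tau$, so they all vanish.

For a nonempty linearly independent set $S$ of words of the same length, a \emph{dual system} is a family of linear forms $(\lambda_s)_{s\in S}$ with rational coefficients such that
\begin{itemize}
\item $\lambda_s(s)=1$, and $\lambda_s(s')=0$ for all other $s'\in S$;
\item for every word $x$ of this length, $\lambda_s(x)\ne0$ for some $s\in S$.
\end{itemize}
A dual system always exists. Take rational forms with the first property, fix $s_0\in S$, and replace $\lambda_{s_0}(x)$ by $\bigl(\|x\|-\sum_{s\ne s_0}\|s\|\lambda_s(x)\bigr)/\|s_0\|$. The first property is preserved, and now $\sum_s\|s\|\lambda_s(x)=\|x\|>0$ for every word $x$.

\begin{lemma}\label{lem_test}
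Let the weights be separating at length $n$. Let $S\subseteq\Sigma^n$ be a nonempty linearly independent set of words that all end with the letter $\sigma$. Put $e(\sigma)=0$, and $e=1$ on the other letters. Then there are linear forms $A,B$ such that
\[
z(x)=e(x_n)+\frac{A(x)}{D_1(x)}+\frac{B(x)}{D_2(x)}
\]
vanishes on $S$ and satisfies $|z(x)|\ge1$ on $\Sigma^n\setminus S$.
\end{lemma}

\begin{proof}
Take a dual system. For real numbers $c_s$ to be chosen, let $A=\sum_sc_s\lambda_s$ and $B=-\sum_sc_s\rho(s)\lambda_s$. Then
\[
\frac{A(x)}{D_1(x)}+\frac{B(x)}{D_2(x)}=\sum_{s\in S}c_sy_s(x),\qquad\text{where}\quad y_s(x)=\frac{\lambda_s(x)\,\bigl(\rho(x)-\rho(s)\bigr)}{D_2(x)} .
\]
There are finitely many vectors $y(x)=(y_s(x))_{s\in S}$. Choose $c$ that is not orthogonal to any nonzero one, and scale it so that $|\langle c,y(x)\rangle|\ge2$ whenever $y(x)\ne0$.

If $x\in S$, then for each $s$ either $\lambda_s(x)=0$ or $s=x$. So $y(x)=0$ and $z(x)=0$. Now let $x\notin S$. If $y(x)\neq0$, then $|z(x)|\ge2-1$. If $y(x)=0$, take $s$ with $\lambda_s(x)\ne0$. Then $\rho(x)=\rho(s)$, so $x$ is proportional to $s$. Since $x\ne s$, their last letters differ, and $z(x)=1$.
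\end{proof}

We can now prove Theorem~\ref{thm_main}(a). Let $L'\subseteq L$ and $K=\lfloor84\,C^2\log_2(32C)\rfloor$. Reserve $K$ channels for each letter $\sigma$, with $e_j$ as in Lemma~\ref{lem_test}. By Lemma~\ref{lem_split}, the words of $L'$ that have length $n$ and end with $\sigma$ split into at most $K$ linearly independent sets. Give each nonempty set its own channel, with the weights \eqref{eq_weights}, the forms from Lemma~\ref{lem_test}, and tolerance $1$. Unused channels get tolerance $0$. Then $G(x)=1$ for $x\in L'$ and $G(x)=0$ otherwise. Lemma~\ref{lem_template} with $\gamma=1/2$ gives a transformer of dimension $4|\Sigma|K+5$.

\begin{remark}
The attention logits are $\ln x_i$ and $\ln x_i+i\ln\tau$, regardless of the language. For fixed $\Sigma$, the coefficients of $A$ and $B$ can be taken to be rationals with $\mathrm{poly}(n)$ bits. Indeed, Gaussian elimination gives a dual system of this size, so all nonzero $|y_s(x)|$ lie in $[1/U,U]$ for an integer $U=2^{\mathrm{poly}(n)}$. One can then take $c_s=(4U^2)^k$ for the $k$-th word of $S$.
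\end{remark}

\subsection{Proof of Lemma \ref{lem_split}}\label{sub_lemma}

The idea is that a linear dependence between nearby shifts of a word is a short linear recurrence, and in a language of linear complexity a short recurrence forces a short period. We therefore group words by their periods. Fix $n$. The \emph{scale} of $w\in L_n$ is the power of two $q$ such that $q\le\per(w)<2q$. Note that $q\le n$.

\begin{claim}\label{claim_cover}
For each scale $q$ there are at most $7C$ words of length $n+2q$ such that every $w\in L_n$ of scale $q$ is a factor of one of them. If $n>6q$, each of these words can be chosen to have a period less than $2q$.
\end{claim}

\begin{proof}
Suppose first that $n\le6q$. Extend each $w$ of scale $q$ by $q$ letters on both sides to a word $\widehat w\in L$. Let $\mathcal F(w)\subseteq L_{n+q}$ consist of the factors of $\widehat w$ of length $n+q$ that start at positions $1,\ldots,q$. Each of them contains $w$. They are pairwise distinct, since otherwise $w$ would have a period less than $q$. Take a maximal family $w^1,\ldots,w^r$ for which the sets $\mathcal F(w^j)$ are pairwise disjoint. Then $rq\le C(n+q)\le7Cq$. For every $w$ of scale $q$, the set $\mathcal F(w)$ meets some $\mathcal F(w^j)$, and so $w$ is a factor of $\widehat{w^j}$.

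Suppose now that $n>6q$. Extend each $w$ of scale $q$ to a two-sided infinite word $\widetilde w$ with period $p=\per(w)$. This is also the smallest period of $\widetilde w$. Hence $\widetilde w$ has exactly $p\ge q$ factors of length $4q$. All of them occur in $w$, because $n\ge4q+p$, so they lie in $L_{4q}$.

Assume that $\widetilde w$ and $\widetilde{w'}$, with smallest periods $p,p'<2q$, share a factor of length $4q$. By the Fine--Wilf theorem this factor has period $\gcd(p,p')$. It contains a full period of both words, so both have period $\gcd(p,p')$. Therefore $p=p'$, and the two words are shifts of each other. It follows that, up to shifts, there are at most $p_L(4q)/q\le4C$ words $\widetilde w$. From each of them take one factor of length $n+2q$. It contains all factors of $\widetilde w$ of length $n$.
\end{proof}

For every word of scale $q$, fix one occurrence in one of the words from Claim~\ref{claim_cover}. In each of those words there are $2q+1\le3q$ possible starting positions. Cut them into at most $12C$ intervals of at most $\lfloor q/(4C)\rfloor+1$ positions. This partitions the words of scale $q$ into at most $84C^2$ sets, which we call \emph{bundles}, such that:
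\begin{enumerate}
\item[(B1)] the words of a bundle occur in one and the same word, at starting positions at most $q/(4C)$ apart;
\item[(B2)] if $n>6q$, the words of a bundle have a common period less than $2q$.
\end{enumerate}
Number the bundles of each scale. Let $R$ be the power of two with $16C\le R<32C$. Put two words in the same \emph{class} if their bundles have the same number and the ratio of their scales is an integer power of $R$. There are at most $84C^2\log_2R$ classes, so the following claim finishes the proof.

\begin{claim}
Every class is linearly independent.
\end{claim}

\begin{proof}
For a polynomial $F(X)=\sum_{j=0}^hF_jX^j$ of degree $h$ and a vector $v$ of length $m>h$, let $Fv$ be the vector of length $m-h$ given by $(Fv)_i=\sum_jF_jv_{i+j}$. This operation is linear in $v$, and $(F'F)v=F'(Fv)$. If $v$ has period $p$, then $(X^p-1)v=0$.

Suppose that a nontrivial linear combination of the words of a class vanishes. Discard the words with zero coefficients, and let $q$ be the largest remaining scale. The remaining words of scale $q$ lie in one bundle. By (B1), they are of the form $v[j+1..j+n]$ for various $j\in\{0,\ldots,t\}$, where $v$ is a word of length $n+t$ and $t\le q/(4C)$. After trimming $v$, we may assume that both $j=0$ and $j=t$ are used. These words contribute $Pv$ to the combination, where $P$ is a polynomial of degree $t$ with $P(0)\ne0$.

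All other remaining words have scales among $q/R,q/R^2,\ldots$, with one bundle for each scale. These scales are less than $n/6$, so by (B2) the words of scale $q/R^j$ have a common period $p_j<2q/R^j$. Let $Q$ be the product of the polynomials $X^{p_j}-1$ over the scales that occur, with $Q=1$ if there are none. Then $Q(0)\ne0$,
\[
\deg Q\le\frac{2q}{R-1}\le\frac q{4C},
\]
and $Q$ annihilates all these words. Applying $Q$ to the combination, we get $(QP)v=0$.

The polynomial $QP$ has a nonzero constant term and degree $h\le q/(2C)$. Since the letters are nonzero, $h\ge1$. Consider $w=v[1..n]$, which is a word of $L_n$ of scale $q$. Any $h+1$ consecutive letters of $w$ satisfy the same linear equation, whose first and last coefficients are nonzero. So within $w$, any $h$ consecutive letters determine both the next letter and the previous one.

As $(C+1)h\le q\le n$, there are factors of $w$ of length $h$ starting at each of the positions $1,\ldots,Ch+1$. Since $p_L(h)\le Ch$, two of them coincide, say those at positions $i<i'$. Extending this coincidence letter by letter in both directions shows that $w$ has period $i'-i\le Ch\le q/2$. This contradicts $\per(w)\ge q$.
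\end{proof}

\subsection{Proof of Theorem \ref{thm_length}}\label{sub_length}

A position must now serve all input lengths with a bounded number of coefficients. We let the positions in $(m,2m]$ store the test for all lengths in $(2m,4m]$. The weights will decrease so fast that $\rho$ hardly changes when a word is extended.

Keep the encoding of letters by primes. Let $p_L(n)\le Cn$ for all $n\ge 1$, where $C\ge 2$ is an integer, and suppose that $L$ contains no $\kappa$-th power. Fix a power of two $m_0\ge\kappa$. The \emph{stages} are the powers of two $m\ge m_0$.

\begin{claim}\label{claim_window}
There is a constant $K'$ such that for every stage $m$, the set $L_{4m}$ can be partitioned into at most $K'$ classes in each of which the words $s[m+1..2m]$ are pairwise distinct and linearly independent.
\end{claim}

\begin{proof}
By Lemma~\ref{lem_split}, it is enough to bound, for each $y\in L_m$, the number $r$ of words $s\in L_{4m}$ with $s[m+1..2m]=y$. Put $q=\per(y)$. Then $q>m/\kappa$, since $y$ contains no $\kappa$-th power. For each such $s$ and each $o\in\{1,\ldots,q\}$, extend $s$ within $L$ by $o$ letters on the left and $q-o$ letters on the right. If two of these extensions coincide, they have the same $o$, as otherwise $y$ would have a period less than $q$. Then they also have the same $s$. Hence $rq\le C(4m+q)$, and $r\le C(4\kappa+1)$.
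\end{proof}

Fix positive real numbers $\vartheta_i$ ($i\ge1$) and $c_s$ ($s\in L$) that together are algebraically independent over $\mathbb Q$. We use the weights $\mu_i=\varepsilon_i$ and $\nu_i=i\varepsilon_i$, where $\varepsilon_i$ is a positive rational multiple of $\vartheta_i$, chosen below. They are separating at every length, because
\[
D_2(x)D_1(y)-D_2(y)D_1(x)=\sum_{i<j}(i-j)(x_iy_j-x_jy_i)\,\varepsilon_i\varepsilon_j .
\]

Take two groups of $K'$ channels, all with $e_j=0$. Consecutive stages use the two groups in turn. Stage $m$ sets the coefficients of its group at the positions in $(m,2m]$, and all coefficients that are never set are zero. In particular, this group has zero coefficients at the positions in $(2m,4m]$.

At stage $m$, give a channel to each nonempty class $S$ from Claim~\ref{claim_window}. Let $A^\circ,B^\circ$ be the forms that earlier stages have placed in this channel. They involve only positions up to $m$. Let $(\lambda_s)_{s\in S}$ be a dual system for the words $s[m+1..2m]$, regarded as forms in $x_{m+1},\ldots,x_{2m}$. Define the new coefficients by
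\[
A=A^\circ+\sum_{s\in S}\bigl(c_s-A^\circ(s)\bigr)\lambda_s,\qquad
B=B^\circ-\sum_{s\in S}\bigl(c_s\rho(s)+B^\circ(s)\bigr)\lambda_s .
\]
The previous stage that used this channel is at most $m/4$. So, by induction, the coefficients of $A^\circ,B^\circ$ are rational functions over $\mathbb Q$ of $\varepsilon_1,\ldots,\varepsilon_m$ and of the numbers $c_t$ for words $t$ of length at most $m$. On an input $x$ of length $n\in(2m,4m]$, the channel computes
\begin{equation}\label{eq_stage}
z(x)=\frac1{D_2(x)}\Bigl(\Delta(x)+\sum_{s\in S}c_s\lambda_s(x)\bigl(\rho(x)-\rho(s)\bigr)\Bigr),
\end{equation}
where
\[
\Delta(x)=\rho(x)\Bigl(A^\circ(x)-\sum_{s}A^\circ(s)\lambda_s(x)\Bigr)+B^\circ(x)-\sum_sB^\circ(s)\lambda_s(x).
\]
Let $z^*(x)$ be the expression \eqref{eq_stage} with each $\rho(s)$ replaced by $\rho(s[1..n])$. Among the weights, it depends only on $\varepsilon_1,\ldots,\varepsilon_n$.

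We claim that $z^*(x)=0$ if and only if $x$ is a prefix of a word in $S$. If $x$ is such a prefix, then $\Delta(x)$ and all terms of the sum vanish. Conversely, let $z^*(x)=0$. The numbers $\Delta(x)$ and $\lambda_s(x)(\rho(x)-\rho(s[1..n]))$ lie in a field over which the $c_s$, $s\in S$, are algebraically independent. So all these numbers are zero. Taking $s$ with $\lambda_s(x)\ne0$, we find that $x$ is proportional to $s[1..n]$. The latter is not a repetition of one letter, since $n\ge\kappa$. Hence $x=s[1..n]$.

We now choose the weights in order. Suppose that $\varepsilon_1,\ldots,\varepsilon_n$ are fixed and $n\in(2m,4m]$ for a stage $m$. Take $\delta_n>0$ that is at most every nonzero value $|z^*(x)|$, over all $x\in\Sigma^n$ and all classes of this stage. The difference $\rho(s)-\rho(s[1..n])$ tends to $0$ as $\varepsilon_{n+1},\ldots,\varepsilon_{4m}\to0$. So there is $\xi_n>0$ such that
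\[
|z(x)-z^*(x)|\le\delta_n/8
\]
for all these $x$ and classes, provided that $\varepsilon_i\le\xi_n$ for all $i>n$. Each $\varepsilon_i$ has to respect only finitely many bounds $\xi_n$, all known by the time it is chosen, so the choice is possible.

At length $n$, give tolerance $\delta_n/2$ to the channels used at stage $m$ and tolerance $0$ to all others, and put $\gamma=\delta_n/4$. If $x\in L_n$, then $x$ is a prefix of a word in $L_{4m}$. The channel of that word has $|z(x)|\le\delta_n/8$, so $G(x)\ge3\delta_n/8>\gamma$. If $x\notin L_n$, then all channels used at this stage have $|z(x)|\ge7\delta_n/8$, so $G(x)=0$.

Finitely many lengths $n\le2m_0$ remain. For each of them add separate channels as in Subsection~\ref{sub_two}, applying Lemma~\ref{lem_test} with the present weights and putting $\gamma=1/2$. These channels have zero coefficients after position $n$ and tolerance $0$ at all other lengths, and all other channels have tolerance $0$ at length $n$. No weight or coefficient depends on the input length, so Lemma~\ref{lem_template} completes the proof.

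\subsection{Proof of Theorem \ref{thm_one}}\label{sub_one}

For the upper bounds, replace each letter $a$ of a word $x$ by the standard basis vector $\mathbf e_a\in\R^\Sigma$, and call the resulting vector $\bar x$. Say that $S\subseteq\Sigma^n$ is \emph{flat} if the affine hull of $\{\bar s:s\in S\}$ contains no $\bar x$ with $x\in\Sigma^n\setminus S$.

If every $L_n$ is a union of at most $J$ flat sets, with $J$ independent of $n$, then one head computes $L$. Indeed, for each flat set take a generic affine function $f$ that vanishes on its hull, scaled so that $|f(\bar x)|\ge1$ for all other words. (For the empty set take $f=1$.) Write $f(\bar x)=\frac1n\sum_if_i(x_i)$ and put $f_i(x_i)$ into the embedding. One head with uniform attention evaluates all $J$ functions. As in Lemma~\ref{lem_template}, the MLP then compares the sum of the numbers $\max\{0,1-|f(\bar x)|\}$ with $1/2$.

\paragraph{Part (a).}
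This is the argument of \citet{mh}. The function $p_L$ is nondecreasing, $p_L(0)=1$, and $p_L(n)\le n$. So $p_L(m+1)=p_L(m)$ for some $m$. Then every word of $L_m$ has a unique extension to the right, and $p_L$ is bounded. It remains to note that singletons are flat.

\paragraph{Part (b).}
The prefix $u[1..2^k-1]$ reappears after every multiple of $2^k$, so $u$ is uniformly recurrent. An eventual period $p$ would give $u_i=u_{2i}$ for large multiples $i$ of $p$, which is false.

Fix $n$ and write $w^t=u[t+1..t+n]$. Let $M$ be the power of two with $n\le M<2n$. If $M$ does not divide $i$, then $u_i$ depends only on $i\bmod M$. The interval $[t+1,t+n]$ contains at most one multiple of $M$, and all three letters occur among $u_M,u_{2M},u_{4M}$. Hence every factor of length $n$ equals $w^t$ for some $0\le t<4M$.

If $n<8$, use singletons. Otherwise let $m$ be the power of two with $n/16<m\le n/8$, and cut the range of $t$ into $4M/m\le128$ intervals of length $m$. We show that the words $w^t$ from one interval form a flat set.

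Let $\bar x=\sum_tc_t\overline{w^t}$ with $\sum_tc_t=1$, and fix $t$ with $c_t\ne0$. The interval $[t+1,t+n]$ contains eight consecutive multiples of $m$. So for each letter $a$ it contains a multiple $i$ of $m$ with $u_i=a$. At position $i-t$, the word $w^t$ has the letter $a$. Every other $w^{t'}$ in the combination has there the letter $u_{i+t'-t}=u_{|t'-t|}$, because $0<|t'-t|<m$. This letter does not depend on $a$. Thus there are a vector $v$ and letters $\pi(a)$ such that
\[
v+c_t\mathbf e_a=\mathbf e_{\pi(a)},\qquad a=0,1,2 .
\]
Subtracting these equations gives $\{\pi(0),\pi(1)\}=\{0,1\}$ and $\{\pi(0),\pi(2)\}=\{0,2\}$. So $\pi$ is the identity, and $c_t=1$. All nonzero coefficients therefore equal $1$. As they sum to $1$, the word $x$ is one of the $w^t$.

\paragraph{Part (c).}
Let $L$ be given by \eqref{eq_sturm}, and put $t_i=\lceil i\theta\rceil-i\theta$ for $i\ge1$. These numbers are distinct and dense in $(0,1)$. Taking partial sums in \eqref{eq_sturm}, we see that $x\in L_n$ if and only if there is $t\in[0,1)$ such that
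\begin{equation}\label{eq_prefix}
x_1+\cdots+x_i-\lfloor i\theta\rfloor=\begin{cases}1&\text{if }t\ge t_i,\\0&\text{otherwise,}\end{cases}\qquad i=1,\ldots,n .
\end{equation}
Let $\delta>0$ be smaller than the distances from $\theta$ and from $2\theta$ to the integers. The set $I=\{i\ge1:t_i\le\delta\}$ is infinite, and its elements are at least $3$ apart.

Given $m$, let $n-2$ be the $m$-th smallest element of $I$. Then $I\cap[1,n]$ has exactly $m$ elements. Name them $i_1,\ldots,i_m$ so that $t_{i_1}>\cdots>t_{i_m}$. For $y\in\{0,1\}^m$, obtain $x(y)$ from the word \eqref{eq_sturm} with $t=0$ by adding $y_j$ at position $i_j$ and subtracting $y_j$ at position $i_j+1$, for every $j$. These pairs of positions are disjoint, and $x(1\ldots1)$ is the word \eqref{eq_sturm} with $t=\delta$. So every $x(y)$ is a binary word. For $x=x(y)$, the left-hand side of \eqref{eq_prefix} equals $y_j$ at $i=i_j$ and $0$ at all other $i$. Consequently,
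\[
x(y)\in L\iff y_1\le y_2\le\cdots\le y_m .
\]

Suppose that a 1-head transformer $T$ of dimension $d$ computes $L$. The last letter of $x(y)$ does not depend on $y$, so neither does $\alpha_n$. Partition the positions into nonempty sets $I_1,\ldots,I_m$ such that the letters in $I_j$ depend only on $y_j$. Then the quantities
\[
a_j=\sum_{i\in I_j}\exp\{\ell^{(1)}_i\},\qquad
v_j=\frac1{a_j}\sum_{i\in I_j}\exp\{\ell_i^{(1)}\}\,W_OV^{(1)}\alpha_i,
\]
computed by $T$ on $x(y)$, are functions of $(y_j,j,m)$. Define a 1-head transformer $T'$ of dimension $2d+2$ with the embedding $E'(y_j,j,m)=(\alpha_n,v_j,\ln a_j,1)$. Its head uses the logits $\ln a_j$ and the values $v_j$, and writes the result into the first $d$ coordinates. After the residual connection, these coordinates hold the vector $h+\alpha_n$ of $T$ on $x(y)$. Let $T'$ apply the MLP and the output matrix of $T$ to them. Then $T'(y)=T(x(y))$ for all $m$ and $y$. So $T'$ computes $\ORD$, contradicting Theorem~\ref{thm_order}.

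\end{document}
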